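# On the Strength of Cut-Generating Functions for Mixed Integer Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Over the nonnegative orthant, a valid inequality has a best strengthening that is independent of the right hand sides, and relaxed cut-generating functions describe the closed convex hull of a nonempty disjunctive set. We determine how much of this survives for a general regular cone $\mathcal K$. One constant $\kappa(\mathcal K)$ is the sharp approximation factor in two problems. The first is to strengthen an inequality whose value function is finite. The second is to describe a nonempty set of covering type by functions that compute the coefficients of each cone from its own data. The constant equals 1 for simplicial cones, is at least 2 for all others, and does not grow under products. It equals 2 for all nonsimplicial second-order cones and three-dimensional cones, and $n$ for the $n\times n$ positive semidefinite cone. On the second-order and semidefinite cones there are covering disjunctions for which one inequality attains this factor, while any fixed relative improvement takes exponentially many inequalities in the original variables. Without the covering assumption, such functions give no finite factor on the powers of any nonsimplicial cone.

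**Keywords** Valid inequalities · Cut-generating functions · Sublinear inequalities · Mixed integer conic programming

## 1 Introduction

We study valid linear inequalities for the *disjunctive conic set*
$$\mathcal S(A,\mathcal K,\mathcal B):=\{x\in\mathcal K:\ Ax\in\mathcal B\}.$$
Here $\mathcal K$ is a regular (closed, convex, pointed, full-dimensional) cone in a Euclidean space $E$, the map $A:E\to\mathbb R^m$ is linear, and $\mathcal B\subseteq\mathbb R^m$ is arbitrary. In mixed integer conic programs, $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ is usually a long product of half-lines, second-order cones $\mathcal L^n$, exponential and power cones, and positive semidefinite cones $\mathcal S^n_+$. Accordingly, $Ax=\sum_jA_jx_j$.

The case $\mathcal K=\mathbb R^n_+$ is well understood. Following Johnson [13], the coefficient of a variable is obtained by evaluating a sublinear function at its column. Conforti et al. [7] developed the theory of these *cut-generating functions* (CGFs), and Cornuéjols et al. [8] proved their sufficiency under a structural assumption. Kılınç-Karzan and Steffy [17] showed that every nontrivial valid inequality can be strengthened, independently of $\mathcal B$, to one generated by a support function. Hence CGFs always suffice if they may take the value $+\infty$.

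For other cones, Kılınç-Karzan [16] introduced $\mathcal K$-minimal and $\mathcal K$-sublinear inequalities and showed that the variables cannot be treated one at a time, even for $\mathcal L^n$. Moreover, every valid inequality is $\mathcal L^n$-sublinear when $n\ge3$ [17], so sublinearity does not single out strong inequalities there. Closed formulas are known for two-term disjunctions on $\mathcal L^n$ [18], and finite disjunctions can be separated by solving a conic program [20]. Subadditive duality [19,21,25] places the cone in the constraints and still produces scalar coefficients; see [3] for conic variables. To our knowledge, it has not been determined what is lost when the coefficient vector of each cone $\mathcal K_j$ is computed from $A_j$ alone.

We answer this question for every regular cone, measuring strength by scaling as in [4,5,10]. The answer involves a constant $\kappa(\mathcal K)$ defined in Section 3.

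- Every $\mu\in\mathcal K^*+\operatorname{Im}(A^*)$ has a $\mathcal B$-independent strengthening that achieves, at every point of $\mathcal K$, a fraction $1/\kappa(\mathcal K)$ of the improvement of any other (Theorem 2). This is sharp for every cone once nonnegative scalar variables are appended.
- For nonempty sets of covering type, CGFs describe the closed convex hull up to scaling each $x_j$ by $\kappa(\mathcal K_j)$ (Theorem 3). The factor does not depend on $N$, $m$ or $\mathcal B$, and it is sharp on the powers of every cone. Without the covering assumption, no finite factor holds on the powers of a nonsimplicial cone (Theorem 4).
- The constant of a product is the largest constant of a factor. It is 1 for simplicial cones and lies in $[2,\dim E-1]$ otherwise (Theorem 1). It is the rank for irreducible symmetric cones, and it is bounded independently of the dimension for $p$-order cones with fixed $1<p<\infty$ (Theorem 5).

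Thus, in both problems, any mixture of linear, second-order, exponential and three-dimensional power cones loses at most a factor of 2, and no nonsimplicial cone does better. On $\mathcal L^n$ and $\mathcal S^n_+$, a fixed relative improvement can require exponentially many inequalities in the original variables (Theorem 6). For arbitrary $A$ and closed $\mathcal B\not\ni0$, we also give an explicit approximate separation rule that depends on the interior point to be separated (Proposition 1).

Several ingredients are classical. Only simplicial cones admit least upper bounds [23], and Kadison [14] showed how completely they fail for $\mathcal S^n_+$. Theorem 1 is a quantitative form of the first fact. For $\mathcal S^n_+$, the upper bound in Theorem 5 is the determinant argument of John [12] and Kiefer and Wolfowitz [15]. Its extension to other cones is the analytic center argument of [22]. Extremal ellipsoids are used as substitutes for matrix suprema in [2].

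Section 2 fixes notation, and Section 3 introduces $\kappa(\mathcal K)$. Sections 4 and 5 treat strengthenings and CGFs for general cones. Section 6 treats symmetric and $p$-order cones.

## 2 Notation and Preliminaries

We write $\mathcal K^*$ for the dual cone, $A^*$ for the conjugate map, and $\sigma_T(x):=\sup_{a\in T}\langle a,x\rangle$ for the support function of a set $T$. The set $\operatorname{Ext}(\mathcal K)$ consists of the nonzero vectors on extreme rays. Every point of $\mathcal K$ is a finite sum of such vectors. The cone is *simplicial* if it has exactly $\dim E$ extreme rays.

For coefficient vectors, $a\preceq z$ means $z-a\in\mathcal K^*$, and $T\preceq z$ means $a\preceq z$ for all $a\in T$. The latter holds if and only if $\sigma_T\le\langle z,\cdot\rangle$ on $\operatorname{Ext}(\mathcal K)$. We call $(\mathcal K_j,A_j)$ a *block*, and a *linear block* if $\mathcal K_j=\mathbb R_+$. We abbreviate $\mathcal S(A,\mathcal K,\mathcal B)$ to $\mathcal S$, and the inequality $\langle\mu,x\rangle\ge\mu_0$ to $(\mu;\mu_0)$.

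A *$\nu$-barrier* is a logarithmically homogeneous self-concordant barrier with parameter $\nu$. We use the following facts from [22, Chapter 2]. If $\mathcal K$ has a $\nu$-barrier $F$, then $\mathcal K^*$ has one too. For $x\in\operatorname{int}\mathcal K$, the vector $w=-\nabla F(x)$ lies in $\operatorname{int}\mathcal K^*$, and
$$\langle w,x\rangle=\nu,\qquad \langle w,u\rangle x-u\in\mathcal K\quad\forall u\in\mathcal K.\tag{1}$$
The inclusion holds because the local norm of $u\in\mathcal K$ at $x$ is at most $\langle w,u\rangle$, and the local unit ball centered at $x$ lies in $\mathcal K$.

### 2.1 Strengthenings and Cut-Generating Functions

The *value function* of $\mu\in E$ is $f_\mu(b):=\inf\{\langle\mu,x\rangle: x\in\mathcal K,\ Ax=b\}$. If $\mu\in\mathcal K^*+\operatorname{Im}(A^*)$, then $f_\mu$ is finite and sublinear on $A(\mathcal K)$.

**Definition 1** A vector $\rho\preceq\mu$ is a *strengthening* of $\mu$ if $f_\rho=f_\mu$. Equivalently, for every $\mathcal B$ and $\mu_0$, the inequality $(\rho;\mu_0)$ is valid whenever $(\mu;\mu_0)$ is.

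A valid inequality $(\mu;\mu_0)$ with $\mu\ne0$ is *$\mathcal K$-sublinear* [16] if, for all $\alpha\in\operatorname{Ext}(\mathcal K^*)$,
$$\langle\mu,u\rangle\ge0\quad\text{whenever } Au=0\text{ and }v+\langle\alpha,v\rangle u\in\mathcal K\ \ \forall v\in\operatorname{Ext}(\mathcal K).\tag{A.1}$$

**Definition 2** A *conic CGF* for $\mathcal B$ consists of a number $\mu_0$ and a map $\Psi$ that assigns coefficient vectors to some collection of blocks. We require that
$$\sum_j\langle\Psi(\mathcal K_j,A_j),x_j\rangle\ge\mu_0$$
be valid for $\mathcal S$ for every finite sequence of blocks from this collection.

Allowing $\Psi$ to be undefined on some blocks corresponds to the value $+\infty$ of the relaxed CGFs in [17].

**Definition 3** The set $\mathcal S$ is of *covering type* if there is a closed convex cone $C\subseteq\mathbb R^m$ such that $\mathcal B+C\subseteq\mathcal B$ and $A_j(\mathcal K_j)\subseteq C$ for every block that is not linear.

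*Example 1* Every set over $\mathbb R^n_+$ is of covering type, with $C=\{0\}$. So is
$$\{(x,y):\ x\in\mathcal K,\ y\in Y,\ \langle a_i,x\rangle+g_i^Ty\ge b_i,\ i=1,\dots,k\}$$
when all $a_i\in\mathcal K^*$. The vectors $g_i$ and the set $Y\subseteq\mathbb R^p_+$ are arbitrary, so $Y$ may carry integrality constraints. Take $\mathcal B=(b+\mathbb R^k_+)\times Y$ and $C=\mathbb R^k_+\times\{0\}$. ◇

## 3 The Constant $\kappa(\mathcal K)$

On the orthant, a sublinear function can be matched by a linear one on all extreme rays. This fact underlies the results of [17]. We now measure how far a general cone is from having this property, starting with a consequence of conic duality.

**Lemma 1** *Let $T=\{a_1,\dots,a_m\}\subset E$ and $x\in\mathcal K$. Then*
$$\inf\{\langle z,x\rangle: T\preceq z\}=\max\Big\{\sum_i\langle a_i,x_i\rangle:\ x_i\in\mathcal K,\ \sum_ix_i=x\Big\}.$$
*If $x\in\operatorname{Ext}(\mathcal K)$, the common value is $\sigma_T(x)$.*

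*Proof* The left problem is strictly feasible and bounded below by $\langle a_1,x\rangle$. The right problem is its dual, so the conic duality theorem [6] applies. If $x$ is extreme, every $x_i$ is a nonnegative multiple of $x$. □

A *configuration* consists of vectors $a_1,\dots,a_m\in\mathcal K^*$, $x_1,\dots,x_m\in\mathcal K$ and $v_1,\dots,v_N\in\operatorname{Ext}(\mathcal K)$ with $\sum_ix_i=\sum_lv_l$.

**Lemma 2** *For $\kappa\ge1$, the following are equivalent.*

(a) *For every nonempty bounded $T\subset\mathcal K^*$, there is $z\in E$ with*
$$\sigma_T(v)\le\langle z,v\rangle\le\kappa\,\sigma_T(v)\quad\forall v\in\operatorname{Ext}(\mathcal K).\tag{2}$$

(b) *Every configuration satisfies*
$$\sum_i\langle a_i,x_i\rangle\le\kappa\sum_l\max_i\langle a_i,v_l\rangle.\tag{3}$$

*Proof* Assume (a) and apply it to $T=\{a_1,\dots,a_m\}$. Then
$$\sum_i\langle a_i,x_i\rangle\le\sum_i\langle z,x_i\rangle=\sum_l\langle z,v_l\rangle\le\kappa\sum_l\sigma_T(v_l).$$

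Assume (b). Let $T'\subseteq T$ be finite and nonempty, and let $V\subset\operatorname{Ext}(\mathcal K)$ be finite with sum in $\operatorname{int}\mathcal K$. Let $\theta$ range over the probability vectors on $V$. The minimax theorem gives
$$\inf_{z\succeq T'}\max_{v\in V}\big(\langle z,v\rangle-\kappa\sigma_T(v)\big)=\max_\theta\Big(\inf_{z\succeq T'}\Big\langle z,\sum_v\theta_vv\Big\rangle-\kappa\sum_v\theta_v\sigma_T(v)\Big).$$
The right side is nonpositive by Lemma 1 and (3). Hence, for every $\varepsilon>0$, the closed set
$$\{z:\ T'\preceq z,\ \ \langle z,v\rangle\le\kappa\sigma_T(v)+\varepsilon\ \ \forall v\in V\}$$
is nonempty. It is bounded, because it lies in $\mathcal K^*$ and the sum of $V$ is interior. As $T'$, $V$ and $\varepsilon$ vary, these compact sets have the finite intersection property. Any common point satisfies (2). □

**Definition 4** We let $\kappa(\mathcal K)$ be the least $\kappa\ge1$ for which the conditions of Lemma 2 hold.

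Condition (3) is closed in $\kappa$, and Theorem 1 shows that some finite $\kappa$ satisfies it. The constant is therefore well defined. The next two lemmas supply our lower bounds.

**Lemma 3** *If $1\le\tau<\kappa(\mathcal K)$, there are a configuration and vectors $z_1,\dots,z_N$ such that $a_i\preceq z_l$ for all $i,l$ and*
$$\tau\sum_l\langle z_l,v_l\rangle<1=\sum_i\langle a_i,x_i\rangle.\tag{4}$$

*Proof* Take a configuration that violates (3) for $\tau$, and scale it so that the left side of (3) is 1. By Lemma 1, we can choose $z_l\succeq a_1,\dots,a_m$ with $\langle z_l,v_l\rangle$ arbitrarily close to $\max_i\langle a_i,v_l\rangle$. □

**Lemma 4** *If $\mathcal K$ is not simplicial, there are $v_1,\dots,v_N\in\operatorname{Ext}(\mathcal K)$, $u^+,u^-\in\mathcal K$ and $h\in E$ such that*
$$\sum_lv_l=u^++u^-,\qquad\langle h,v_l\rangle=0\ \ \forall l,\qquad\langle h,u^\pm\rangle=\pm\tfrac12.$$

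*Proof* There are more than $\dim E$ extreme rays. Choose a minimal linearly dependent set of vectors on distinct extreme rays. Since $\mathcal K$ is pointed, after positive rescaling the dependence reads $v_1+\dots+v_N=u_1+\dots+u_k$ with $N,k\ge1$. Extremality of $u_1$ forces $k\ge2$. By minimality, $v_1,\dots,v_N,u_1$ are linearly independent. Put $u^+=u_1$ and $u^-=u_2+\dots+u_k$, and choose $h$ orthogonal to all $v_l$ with $\langle h,u_1\rangle=\frac12$. □

**Theorem 1** *Let $\mathcal K,\mathcal K_1,\mathcal K_2$ be regular cones.*

(a) $\kappa(\mathcal K_1\times\mathcal K_2)=\max\{\kappa(\mathcal K_1),\kappa(\mathcal K_2)\}$.

(b) *If $\mathcal K$ is simplicial, then $\kappa(\mathcal K)=1$.*

(c) *Otherwise, $2\le\kappa(\mathcal K)\le\dim E-1$.*

*Proof* Each extreme ray of a product lies in one factor, so (2) splits into one condition per factor. This proves (a). For (b), define $z$ by $\langle z,v\rangle=\sigma_T(v)$ on a basis of extreme vectors.

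For the lower bound in (c), take the vectors of Lemma 4 and put $e=\sum_lv_l$. Let $x_1,x_2$ attain
$$\beta:=\max\{\langle h,x_1\rangle-\langle h,x_2\rangle:\ x_1,x_2\in\mathcal K,\ x_1+x_2=e\}\ \ge1.$$
Given $\varepsilon>0$, Lemma 1 provides $z\succeq\pm h$ with $\beta\le\langle z,e\rangle\le\beta+\varepsilon$. The vectors $a_1=z+h$ and $a_2=z-h$ lie in $\mathcal K^*$, and
$$\langle a_1,x_1\rangle+\langle a_2,x_2\rangle=\langle z,e\rangle+\beta,\qquad\sum_l\max_i\langle a_i,v_l\rangle=\langle z,e\rangle.$$
Thus (3) requires $\kappa\ge1+\beta/(\beta+\varepsilon)$. Let $\varepsilon\to0$.

For the upper bound, let $d=\dim E\ge2$ and take any configuration. Put
$$e=\sum_ix_i,\qquad\varphi=\max_i\langle a_i,\cdot\rangle,\qquad s=\sum_l\varphi(v_l)\ge\varphi(e).$$
Consider the linear program of maximizing $\sum_i\theta_i\langle a_i,x_i\rangle$ subject to $\sum_i\theta_ix_i=e$ and $\theta\ge0$. It is bounded because $\mathcal K$ is pointed. Replace $x_i$ by $\theta_ix_i$ for a basic optimal solution. We may then assume that the nonzero $x_i$ are linearly independent. Each term satisfies $\langle a_i,x_i\rangle\le\langle a_i,e\rangle\le s$, so we are done if at most $d-1$ of the $x_i$ are nonzero.

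Otherwise, the nonzero $x_i$ form a basis. Write $v_l=\sum_i\omega_{li}x_i$ in this basis, so that $\sum_l\omega_{li}=1$. Since $v_l\notin\operatorname{int}\mathcal K$, the number $t_l:=-\min_i\omega_{li}$ is nonnegative. The coordinates of $v_l+t_le$ are nonnegative, and at most $d-1$ of them are positive. Consequently,
$$\sum_i(\omega_{li}+t_l)\langle a_i,x_i\rangle\le(d-1)\,\varphi(v_l+t_le)\le(d-1)\big(\varphi(v_l)+t_ls\big).$$
Summing over $l$ and dividing by $1+\sum_lt_l$ gives $\sum_i\langle a_i,x_i\rangle\le(d-1)s$. □

*Remark 1* The upper bound is attained by the cone $\{(y;t)\in\mathbb R^{n+1}:0\le y_i\le t\ \forall i\}$, $n\ge2$, which models bounded variables. With unit vectors $e_i$, take $a_i=(e_i;0)$, $x_i=(e_i;1)$, $v_1=(1;\dots;1;1)$ and $v_2=(0;n-1)$. Then (3) reads $n\le\kappa$. ◇

## 4 Relation between $\kappa(\mathcal K)$ and $\mathcal K$-sublinear Inequalities

The result of this section makes no covering assumption. For $\mathcal K=\mathbb R^n_+$, it gives the strengthening of [17, Proposition 3].

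**Theorem 2** (a) *Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ and $\mu\in\mathcal K^*+\operatorname{Im}(A^*)$. Then $\mu$ has a strengthening $\eta$ such that every strengthening $\rho$ of $\mu$ satisfies*
$$\mu_j-\rho_j\preceq\kappa(\mathcal K_j)\,(\mu_j-\eta_j),\qquad j=1,\dots,N.\tag{5}$$
*Moreover, $\eta$ has no strengthening other than itself, and it satisfies (A.1).*

(b) *Let $\mathcal K$ be regular and $1\le\tau<\kappa(\mathcal K)$. On some cone $\mathcal K\times\mathbb R^n_+$ there are $A$ and $\mu$ as in (a) for which no strengthening $\eta$ satisfies $\mu-\rho\preceq\tau(\mu-\eta)$ for all strengthenings $\rho$.*

*Proof* (a) The function $g_j(x):=\langle\mu_j,x\rangle-f_\mu(A_jx)$ is finite, nonnegative and superadditive on $\mathcal K_j$. Therefore
$$\Delta_j:=\{\delta\in\mathcal K_j^*:\ \langle\delta,x\rangle\le g_j(x)\ \ \forall x\in\mathcal K_j\}$$
is compact and contains $0$. A vector $\rho\preceq\mu$ is a strengthening if and only if $\langle\rho,x\rangle\ge f_\mu(Ax)$ on $\mathcal K$. By subadditivity, it suffices to check this on each factor. Hence $\rho$ is a strengthening if and only if $\mu_j-\rho_j\in\Delta_j$ for all $j$.

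Write $\kappa_j=\kappa(\mathcal K_j)$, and let $z_j$ satisfy (2) for $T=\Delta_j$. Then $\Delta_j\preceq z_j$, and in particular $z_j\in\mathcal K_j^*$. Also $\langle z_j,\cdot\rangle\le\kappa_jg_j$ on $\operatorname{Ext}(\mathcal K_j)$, and superadditivity extends this inequality to $\mathcal K_j$. Thus $z_j/\kappa_j\in\Delta_j$.

Let $\delta_j$ maximize the inner product with a fixed interior point of $\mathcal K_j$ over $\{\delta\in\Delta_j:\delta\succeq z_j/\kappa_j\}$. Then $\delta_j$ is a maximal element of $\Delta_j$, and $\Delta_j\preceq\kappa_j\delta_j$. So the vector with components $\eta_j=\mu_j-\delta_j$ is a strengthening that satisfies (5). Any strengthening of $\eta$ is a strengthening of $\mu$, and so it equals $\eta$ by maximality.

For (A.1), we use the argument of [17, Proposition 1]. Suppose $\alpha$ and $u$ violate (A.1) for $\eta$, and put $\rho=\eta+\langle\eta,u\rangle\alpha$. Then $\rho\preceq\eta$ and $\rho\ne\eta$. For every $x\in\mathcal K$,
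$$\langle\rho,x\rangle=\big\langle\eta,\ x+\langle\alpha,x\rangle u\big\rangle\ge f_\eta(Ax).$$
So $\rho$ is a strengthening of $\eta$, a contradiction.

(b) Take the vectors of Lemma 3. On $\mathcal K\times\mathbb R^N_+\times\mathbb R_+$, define
$$A(x;s;t)=\big(\langle z_l,x\rangle+s_l+t\big)_{l=1}^N,\qquad\mu=(0;0;-1).$$
The vector $\mu+A^*e_1=(z_1;e_1;0)$ lies in the dual cone, and $f_\mu(b)=-\min_lb_l$ for $b\ge0$. Hence
$$\Delta_1=\{\delta\in\mathcal K^*:\delta\preceq z_l\ \ \forall l\},$$
and this set contains every $a_i$. A strengthening with the stated property would give $\delta\in\Delta_1$ with $a_i\preceq\tau\delta$ for all $i$. Then
$$1=\sum_i\langle a_i,x_i\rangle\le\tau\sum_l\langle\delta,v_l\rangle\le\tau\sum_l\langle z_l,v_l\rangle,$$
which contradicts (4). □

*Example 2* Let $\mathcal K=\mathcal L^3$, $Ax=x_3$ and $\mathcal B=\{1\}$. The inequality $x_1+2x_3\ge1$ is valid, and hence $\mathcal L^3$-sublinear [17, Corollary 3]. Nevertheless it can be strengthened. Here $g(x)=x_1+x_3$, the set $\Delta$ is the segment from $0$ to $(1;0;1)$, and Theorem 2 gives $x_3\ge1$. ◇

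## 5 Sufficiency of Cut-Generating Functions

For each regular cone $\mathcal K$ and each nonempty bounded $T\subset\mathcal K^*$, fix a vector $z_{\mathcal K}(T)$ that satisfies (2) with $\kappa=\kappa(\mathcal K)$. Section 6 gives an explicit choice for symmetric cones. For $\mathcal K=\mathbb R_+$, put $z_{\mathcal K}(T)=\sup T$ for every nonempty $T\subset\mathbb R$ that is bounded above. Given a nonempty $D\subseteq\mathbb R^m$, set
$$\Psi_D(\mathcal K_j,A_j):=z_{\mathcal K_j}(A_j^*D)$$
whenever the right side is defined. On linear blocks, $\Psi_D$ is the relaxed CGF $\sigma_D$ of [17].

We have $\langle\Psi_D(\mathcal K_j,A_j),x_j\rangle\ge\sigma_D(A_jx_j)$ on $\mathcal K_j$, and $\sigma_D$ is subadditive. Therefore
$$\sum_j\langle\Psi_D(\mathcal K_j,A_j),x_j\rangle\ge\inf_{b\in\mathcal B}\sigma_D(b)\tag{6}$$
is valid whenever its coefficients are defined. So each $D$ for which the right side is finite yields one conic CGF.

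**Lemma 5** *Suppose $\mathcal S\ne\emptyset$, and let $C$ be a closed convex cone with $\mathcal B+C\subseteq\mathcal B$. For every $y\notin\overline{\operatorname{conv}}(\mathcal S)$, there are $\mu\in E$ and a nonempty $D\subseteq C^*$ such that $A^*D\preceq\mu$ and $\langle\mu,y\rangle<\inf_{\mathcal B}\sigma_D$.*

*Proof* Take a valid inequality $(\mu;\mu_0)$ with $\langle\mu,y\rangle<\mu_0$. If $u\in\mathcal K$ and $Au\in C$, then $\mathcal S+\mathbb R_+u\subseteq\mathcal S$, and hence $\langle\mu,u\rangle\ge0$. Add a small vector of $\operatorname{int}\mathcal K^*$ to $\mu$. The inequality remains valid and still cuts off $y$, and now $\langle\mu,u\rangle>0$ for every such $u\ne0$. Define
$$f(b):=\inf\{\langle\mu,x\rangle:\ x\in\mathcal K,\ Ax-b\in C\}.$$

Suppose $b^k\to b$, the point $x^k$ is feasible for $b^k$, and $\langle\mu,x^k\rangle$ is bounded above. Then $(x^k)$ is bounded. Otherwise a limit point of $x^k/\|x^k\|$ along an unbounded subsequence would be a nonzero $u\in\mathcal K$ with $Au\in C$ and $\langle\mu,u\rangle\le0$. It follows that the sublinear function $f$ is lower semicontinuous and never equals $-\infty$. Since $f(0)=0$, we have $f=\sigma_D$ for a nonempty set $D$.

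Now $f\le0$ on $-C$ gives $D\subseteq C^*$. Next, $f(Ax)\le\langle\mu,x\rangle$ on $\mathcal K$ gives $A^*D\preceq\mu$. Finally, $\mathcal B+C\subseteq\mathcal B$ gives $f\ge\mu_0$ on $\mathcal B$. □

**Theorem 3** *Let $\mathcal S$ be nonempty and of covering type. If $x\in\mathcal K$ satisfies (6) for every $D$ for which the coefficients are defined, then*
$$\big(\kappa(\mathcal K_1)x_1,\dots,\kappa(\mathcal K_N)x_N\big)\in\overline{\operatorname{conv}}(\mathcal S).$$

*Proof* Call the scaled point $y$, and suppose $y\notin\overline{\operatorname{conv}}(\mathcal S)$. Apply Lemma 5 with the cone $C$ of Definition 3. On a linear block, $\Psi_D(\mathcal K_j,A_j)=\sup A_j^*D\le\mu_j$. On any other block, $A_j^*D$ lies in the bounded set $\mathcal K_j^*\cap(\mu_j-\mathcal K_j^*)$. Hence $\Psi_D$ is defined there, and (2) gives $\Psi_D(\mathcal K_j,A_j)\preceq\kappa(\mathcal K_j)\mu_j$. The left side of (6) at $x$ is thus at most $\langle\mu,y\rangle<\inf_{\mathcal B}\sigma_D$, a contradiction. □

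Linear variables, and in particular the integer variables of Example 1, are not scaled. When all blocks are linear, we recover the sufficiency of relaxed CGFs from [17]. We next show that admitting all conic CGFs does not improve the factor, and that the covering assumption cannot be dropped.

**Theorem 4** *Let $\mathcal K$ be a regular cone. In each of the following cases there are a nonempty set $\mathcal S=\mathcal S(A,\mathcal K^N,\mathcal B)$ and a point $\bar x\in\mathcal K^N$ that satisfies every inequality generated by a conic CGF, with the stated properties.*

(a) *If $1\le\tau<\kappa(\mathcal K)$: the set $\mathcal S$ is of covering type, and $\tau\bar x\notin\overline{\operatorname{conv}}(\mathcal S)$.*

(b) *If $\mathcal K$ is not simplicial: $\mathcal B\subset\mathbb R$ is the set of odd integers, and $\tau\bar x\notin\overline{\operatorname{conv}}(\mathcal S)$ for all $\tau>0$.*

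*Proof* In both cases we use $N$ copies of one block $(\mathcal K,A_0)$ and the point $\bar x=(v_1,\dots,v_N)$. Suppose that $e=\sum_lv_l$ lies in $\operatorname{conv}(\mathcal S(A_0,\mathcal K,\mathcal B))$. A conic CGF assigns the same vector $z$ to every copy. Validity for a single copy gives $\sum_l\langle z,v_l\rangle=\langle z,e\rangle\ge\mu_0$, so $\bar x$ satisfies the generated inequality. It remains to verify the condition on $e$ and to cut off $\tau\bar x$.

(a) Take the vectors of Lemma 3. Let $A_0x=(\langle a_i,x\rangle)_{i=1}^m$ and $\mathcal B=\{b:\max_ib_i\ge1\}$. The covering condition holds with $C=\mathbb R^m_+$. If $\langle a_i,x_i\rangle>0$, then $x_i/\langle a_i,x_i\rangle$ is feasible for one copy. By (4), $e$ is a convex combination of these points plus a vector of $\mathcal K$. Adding a vector of $\mathcal K$ preserves feasibility, so $e$ lies in the convex hull.

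Since $a_i\preceq z_l$ for all $i,l$, the inequality $\sum_l\langle z_l,y_l\rangle\ge1$ holds for all $y\in\mathcal S$. By (4), it cuts off $\tau\bar x$.

(b) Take the vectors of Lemma 4 and let $A_0x=\langle h,x\rangle$. Then $e$ is the midpoint of the feasible points $2u^+$ and $2u^-$. Given $\tau>0$, Lemma 1 provides $z_l\succeq\pm h$ with $\tau\sum_l\langle z_l,v_l\rangle<1$. On the other hand, every $y\in\mathcal S$ satisfies $\sum_l\langle z_l,y_l\rangle\ge|\langle h,\sum_ly_l\rangle|\ge1$. □

A simplicial block can be split into linear blocks. Theorems 3 and 4 therefore give the following characterization.

**Corollary 1** *Conic CGFs and the conic constraint describe the closed convex hull of every nonempty set $\mathcal S(A,\mathcal K^N,\mathcal B)$, for all $N$, if and only if $\mathcal K$ is simplicial.*

The obstruction in Theorem 4(b) disappears if the coefficients of a block may also depend on its part $\bar x_j$ of the point to be separated. Indeed, when $\mathcal S\neq\emptyset$, Lemma 5 with $C=\{0\}$ shows that nearly minimizing $\langle z_j,\bar x_j\rangle$ over $z_j\succeq A_j^*D$, for a suitable $D$, separates exactly. The next rule replaces this optimization by one scalar per cone.

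**Proposition 1** *Let $A$ be arbitrary, let $\mathcal B$ be closed with $0\notin\mathcal B$, and let $\bar x\in\operatorname{int}\mathcal K$. Let $F_j$ be a $\nu_j$-barrier for $\mathcal K_j$, and put $w_j=-\nabla F_j(\bar x_j)$. For every sublinear $\psi:\mathbb R^m\to\mathbb R_+$ with $\psi\ge1$ on $\mathcal B$, the inequality*
$$\sum_jt_j\langle w_j,x_j\rangle\ge1,\qquad t_j:=\max\{\psi(A_ju):\ u\in\mathcal K_j,\ \langle w_j,u\rangle=1\},\tag{7}$$
*is valid for $\mathcal S$. If $y=(\nu_1\bar x_1,\dots,\nu_N\bar x_N)$ is not in the closure of $\operatorname{conv}(\mathcal S)+\mathcal K$, then one of these inequalities cuts off $\bar x$.*

*Proof* Validity follows from $t_j\langle w_j,x_j\rangle\ge\psi(A_jx_j)$ and subadditivity.

Separate $y$, perturb, and rescale to obtain $\mu\in\operatorname{int}\mathcal K^*$ with $\langle\mu,y\rangle<1<\langle\mu,x\rangle$ for all $x\in\mathcal S$. If $\mathcal S=\emptyset$, any small $\mu\in\operatorname{int}\mathcal K^*$ will do. The compact convex set $\{Ax:x\in\mathcal K,\ \langle\mu,x\rangle\le1\}$ contains $0$ and misses $\mathcal B$. Let $\psi$ be the gauge of a convex neighborhood of this set that also misses $\mathcal B$.

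Then $\psi(A_ju)\le\langle\mu_j,u\rangle$ on $\mathcal K_j$. By (1), $\bar x_j-u\in\mathcal K_j$ for every $u$ in (7), and so $t_j\le\langle\mu_j,\bar x_j\rangle$. Hence
$$\sum_jt_j\langle w_j,\bar x_j\rangle=\sum_j\nu_jt_j\le\langle\mu,y\rangle<1.\qquad\square$$

*Remark 2* For $\mathcal K_j=\mathcal L^n$, let $\det x=x_n^2-x_1^2-\dots-x_{n-1}^2$ and $F_j=-\ln\det$, so that $\nu_j=2$. Suppose $\psi(A_ju)=\max_i\langle c_i,u\rangle$, as for a disjunction with finitely many terms. Solving $\det(tw_j-c_i)=0$ gives the closed formula
$$t_j=\tfrac12\max_i\Big(\langle c_i,\bar x_j\rangle+\sqrt{\langle c_i,\bar x_j\rangle^2-\det c_i\,\det\bar x_j}\Big).\qquad\diamond$$

## 6 The Constant $\kappa(\mathcal K)$ for Symmetric and $p$-order Cones

An irreducible symmetric cone of rank $r$ is the cone of squares in a simple Euclidean Jordan algebra [9], and $-\ln\det$ is an $r$-barrier for it [11]. The cone $\mathcal L^n$, $n\ge3$, has rank 2, and $\mathcal S^n_+$ has rank $n$. The $p$-order cone is $\mathcal L^n_p:=\{(y;t)\in\mathbb R^n:\|y\|_p\le t\}$.

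**Theorem 5** (a) *If $\mathcal K$ has a $\nu$-barrier, then $\kappa(\mathcal K)\le\nu$.*

(b) *If $\mathcal K$ is an irreducible symmetric cone of rank $r$, then $\kappa(\mathcal K)=r$.*

(c) *If $1<p<\infty$ and $1/p+1/q=1$, then $\kappa(\mathcal L^n_p)\le32\,(\max\{p,q\}-1)^2$ for all $n\ge2$.*

*Proof* (a) Let $F$ be a $\nu$-barrier for $\mathcal K^*$. We may replace $T$ by its closed convex hull. Suppose first that $T$ meets $\operatorname{int}\mathcal K^*$, and let $a^\circ$ minimize $F$ on $T$. Optimality gives $\langle-\nabla F(a^\circ),a\rangle\le\nu$ for all $a\in T$. By (1), $T\preceq\nu a^\circ$. Since $a^\circ\in T$, the vector $z=\nu a^\circ$ satisfies (2) with $\kappa=\nu$. In general, apply this to $T+\varepsilon a$ with $a\in\operatorname{int}\mathcal K^*$, and take a limit point as $\varepsilon\to0$.

(b) The upper bound follows from (a). For the lower bound, use the trace inner product and fix a Jordan frame $c_1,\dots,c_r$. The primitive idempotents lie on extreme rays and form one orbit of a connected compact Lie group [9, Chapter IV]. On this connected analytic manifold, each function $\langle c_i,\cdot\rangle$ is analytic, nonnegative and not identically zero. Hence there is a primitive idempotent $u$ with $u_i:=\langle c_i,u\rangle>0$ for all $i$.

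Let $u=\sum_iu_ic_i+\sum_{i<k}u_{ik}$ be its Peirce decomposition. For $s\in\{\pm1\}^r$, the quadratic representation of $\sum_is_ic_i$ is an automorphism of $\mathcal K$. It fixes each $c_i$ and multiplies $u_{ik}$ by $s_is_k$. Therefore
$$v_s:=2^{-r}\Big(\sum_iu_ic_i+\sum_{i<k}s_is_ku_{ik}\Big)\in\operatorname{Ext}(\mathcal K),\qquad\sum_sv_s=\sum_iu_ic_i.$$
Take $x_i=u_ic_i$ and $a_i=c_i/u_i$. Then $\langle a_i,x_i\rangle=1$ and $\langle a_i,v_s\rangle=2^{-r}$, so (3) reads $r\le\kappa$.

(c) The extreme rays of $\mathcal L^n_p$ are spanned by the vectors $v=(y;1)$ with $\|y\|_p=1$. Those of its dual are spanned by $(-w;1)$ with $\|w\|_q=1$. The Mazur maps
$$\hat y_i=\operatorname{sgn}(y_i)|y_i|^{p/2},\qquad\hat w_i=\operatorname{sgn}(w_i)|w_i|^{q/2}$$
are bijections onto the Euclidean unit sphere. Put $\theta=1/\max\{p,q\}$ and $d_i=|y_i|^p/p+|w_i|^q/q-w_iy_i$.

If $w_iy_i\ge0$, the refined Young inequality [1] states that
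$$\theta(\hat y_i-\hat w_i)^2\le d_i\le(1-\theta)(\hat y_i-\hat w_i)^2.$$
If $w_iy_i<0$, the ordinary Young inequality gives $\theta(\hat y_i^2+\hat w_i^2)\le d_i\le2(1-\theta)(\hat y_i^2+\hat w_i^2)$. In both cases, $d_i$ lies between $\theta/2$ and $2(1-\theta)$ times $(\hat y_i-\hat w_i)^2$. Summing over $i$ gives
$$\theta\,(1-\hat w^T\hat y)\le1-w^Ty\le\theta'\,(1-\hat w^T\hat y),\qquad\theta':=4(1-\theta).$$

Write each $a\in(\mathcal L^n_p)^*$ as a nonnegative combination of vectors $(-w;1)$. Let $\hat a\in\mathcal L^n$ be the same combination of the vectors $(-\hat w;1)$. With $\hat v=(\hat y;1)$,
$$\theta\langle\hat a,\hat v\rangle\le\langle a,v\rangle\le\theta'\langle\hat a,\hat v\rangle.\tag{8}$$
The construction preserves the last coordinate, so a bounded set $T$ gives a bounded set $\hat T\subset\mathcal L^n$. Let $\hat z\in\mathcal L^n$ satisfy (2) for $\hat T$ with $\kappa=2$. Reversing the construction gives a vector $z$ related to $\hat z$ by (8). Then
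$$\sigma_T(v)\le(\theta'/\theta)\langle z,v\rangle\le2(\theta'/\theta)^2\sigma_T(v),$$
and $\theta'/\theta=4(\max\{p,q\}-1)$. □

Theorems 1 and 5 have the following consequence, which covers the exponential cone and the three-dimensional power cones.

**Corollary 2** *If $\mathcal K$ is a nonsimplicial product of second-order cones and regular cones of dimension at most three, then $\kappa(\mathcal K)=2$.*

*Remark 3* For an irreducible symmetric cone of rank $r$, the proof gives the explicit conic CGF
$$\Psi_D(\mathcal K_j,A_j)=r\cdot\operatorname{argmax}\{\det a:\ a\in\overline{\operatorname{conv}}(A_j^*D)\},$$
provided this set is a bounded subset of $\mathcal K_j^*$ that meets its interior. For $r=1$, this is the usual maximum of the coefficients over the terms of a disjunction. As an illustration, consider on $\mathcal L^3$ the disjunction of the $k\ge2$ terms $x_1\cos\frac{2\pi i}k+x_2\sin\frac{2\pi i}k+x_3\ge1$. The rule gives $2x_3\ge1$, whereas adding up the left hand sides gives only $kx_3\ge1$. ◇

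The lower bounds of Theorem 4 use repeated blocks. We end with a bound that uses a single cone and applies to inequalities obtained in any way. We say that a finite system of valid linear inequalities in the variables $x$ has *factor* $\tau$ if $\tau x\in\overline{\operatorname{conv}}(\mathcal S)$ for every $x\in\mathcal K$ that satisfies the system.

**Theorem 6** *Let $n\ge3$ and $0<\varepsilon<1/2$.*

(a) *For $\mathcal S=\{x\in\mathcal L^n:x_n+|x_1|\ge1\}$, the inequality $2x_n\ge1$ has factor 2. Every system with factor $2(1-\varepsilon)$ has at least $\frac12e^{\varepsilon(n-2)}$ inequalities.*

(b) *For $\mathcal S=\{X\in\mathcal S^n_+:\max_iX_{ii}\ge1\}$, the inequality $\operatorname{tr}X\ge1$ has factor $n$. Every system with factor $n(1-\varepsilon)$ has at least $\frac\varepsilon8e^{c\varepsilon^2n}$ inequalities, where $c>0$ is an absolute constant.*

*Proof* The claims about single inequalities are immediate. In both cases $\mathcal S=\{x\in\mathcal K:\sigma_T(x)\ge1\}$, with $T=\{e_n\pm e_1\}$ or $T=\{e_ie_i^T:i\le n\}$.

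Since $\mathcal S+\mathcal K\subseteq\mathcal S$, every valid inequality has its coefficient vector in $\mathcal K^*$. Discard the inequalities implied by $x\in\mathcal K$. The remaining ones can be written as $\langle z,x\rangle\ge1$ with $T\preceq z$.

Let $v\in\operatorname{Ext}(\mathcal K)$ with $\sigma_T(v)=1$. By Lemma 1, $tv\notin\overline{\operatorname{conv}}(\mathcal S)$ for $t<1$. A finite system with factor $\tau$ must therefore contain some $z$ with $\langle z,v\rangle\le\tau$. In this case we say that $z$ *covers* $v$. We bound the fraction of a family of such vectors that one $z$ can cover.

(a) Consider $v_s=(0;s/\sqrt{n-2};1)$ for $s\in\{\pm1\}^{n-2}$. Write $z=(z_1;td;z_n)$ with $t\ge0$ and $\|d\|_2=1$. From $T\preceq z$ we get $z_n\ge1+\sqrt{1+t^2}$. With $\gamma=d^Ts/\sqrt{n-2}$, the Cauchy–Schwarz inequality gives
$$\langle z,v_s\rangle\ge1+\sqrt{1+t^2}-t|\gamma|\ge1+\sqrt{1-\gamma^2}\ge2-\gamma^2.$$
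So $z$ covers $v_s$ only if $\gamma^2\ge2\varepsilon$. By Hoeffding's inequality, this holds for at most a fraction $2e^{-\varepsilon(n-2)}$ of the sign vectors.

(b) Consider $ss^T$ for $s\in\{\pm1\}^n$. Suppose $Z$ covers a fraction $\pi>0$ of the sign vectors, and let $X$ be the average of $ss^T$ over them. Then $\operatorname{tr}X=n$ and $\operatorname{tr}(ZX)\le(1-\varepsilon)n$. Since $Z\succeq e_ie_i^T$ for all $i$, the matrix $Z$ is positive definite and $(Z^{-1})_{ii}\le1$. By Cauchy–Schwarz,
$$(\operatorname{tr}X^{1/2})^2\le\operatorname{tr}(ZX)\operatorname{tr}(Z^{-1})\le(1-\varepsilon)n^2.$$
The eigenvalues $\xi_i$ of $X$ thus satisfy
$$\sum_i|\xi_i-1|\ge\sum_i(\sqrt{\xi_i}-1)^2=2n-2\operatorname{tr}X^{1/2}\ge\varepsilon n.$$
Hence there is a symmetric $M$ with operator norm at most 1 and $\langle M,X-I\rangle\ge\varepsilon n$. The function $Q(s)=s^TMs-\operatorname{tr}M$ is at most $2n$, and its average over the covered sign vectors is at least $\varepsilon n$.

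For a uniformly random sign vector, the Hanson–Wright inequality [24] states that
$$\Pr(|Q|>t)\le2\exp\big(-c_0\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big)$$
with an absolute constant $c_0>0$. As $\|M\|_F^2\le n$, this gives $\Pr(Q>\varepsilon n/2)\le2e^{-c\varepsilon^2n}$ with $c=c_0/4$. It follows that
$$\varepsilon n\le\frac{\varepsilon n}2+\frac{4n\,e^{-c\varepsilon^2n}}{\pi},$$
that is, $\pi\le(8/\varepsilon)e^{-c\varepsilon^2n}$. □

## References

1. J.M. Aldaz. A stability version of Hölder's inequality. *Journal of Mathematical Analysis and Applications*, 343:842–852, 2008.
2. X. Allamigeon, S. Gaubert, E. Goubault, S. Putot, and N. Stott. A scalable algebraic method to infer quadratic invariants of switched systems. *ACM Transactions on Embedded Computing Systems*, 15(4), 2016.
3. G. Angulo, B. Kocuk, and D.A. Morán R. Generator subadditive functions for mixed-integer programs. arXiv:2410.21467, 2024.
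4. G. Averkov, A. Basu, and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization*, 28:904–929, 2018.
5. A. Basu, P. Bonami, G. Cornuéjols, and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming*, 126:281–314, 2011.
6. A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.
7. M. Conforti, G. Cornuéjols, A. Daniilidis, C. Lemaréchal, and J. Malick. Cut-generating functions and $S$-free sets. *Mathematics of Operations Research*, 40(2):276–301, 2015.
8. G. Cornuéjols, L. Wolsey, and S. Yıldız. Sufficiency of cut-generating functions. *Mathematical Programming*, 152:643–651, 2015.
9. J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.
10. M.X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.
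11. O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21:860–885, 1996.
12. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.
13. E.L. Johnson. Characterization of facets for multiple right-hand side choice linear programs. *Mathematical Programming Study*, 14, 1981.
14. R.V. Kadison. Order properties of bounded self-adjoint operators. *Proceedings of the American Mathematical Society*, 2:505–510, 1951.
15. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.
16. F. Kılınç-Karzan. On minimal valid inequalities for mixed integer conic programs. *Mathematics of Operations Research*, 41(2):477–510, 2016.
17. F. Kılınç-Karzan and D.E. Steffy. On sublinear inequalities for mixed integer conic programs. *Mathematical Programming*, 159:585–605, 2016.
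18. F. Kılınç-Karzan and S. Yıldız. Two-term disjunctions on the second-order cone. *Mathematical Programming*, 154:463–491, 2015.
19. B. Kocuk and D.A. Morán R. On subadditive duality for conic mixed-integer programs. *SIAM Journal on Optimization*, 29:2320–2336, 2019.
20. A. Lodi, M. Tanneau, and J.P. Vielma. Disjunctive cuts in mixed-integer conic optimization. *Mathematical Programming*, 199:671–719, 2023.
21. D.A. Morán R., S.S. Dey, and J.P. Vielma. A strong dual for conic mixed-integer programs. *SIAM Journal on Optimization*, 22(3):1136–1150, 2012.
22. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
23. R.R. Phelps. *Lectures on Choquet's Theorem.* Second edition, Springer, 2001.
24. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.
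25. A. Santana and S.S. Dey. Some cut-generating functions for second-order conic sets. *Discrete Optimization*, 24:51–65, 2017.
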